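\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\LARGE \bf Algebraic Connectivity of Sparse Random Interdependent Networks with Arbitrary Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the algebraic connectivity $\lambda_2$ of a network formed from a fixed number of arbitrary layers with $n$ nodes each, in which every inter-layer edge is present independently with probability $p$. It is known that $\lambda_2=\Theta(np)$ when $np$ exceeds a suitable multiple of $\ln n$. We go down to $p$ of order $1/n$, where the answer depends on the layers. When $np\to\infty$, we give a deterministic variational formula for $\lambda_2$ with error $o(np)$. When $np$ is bounded away from zero, we show that values of $\lambda_2$ below a small constant multiple of $np$ are governed by one obstruction: a set of nodes that is weakly attached to its own layer and receives no inter-layer edge. The resulting criterion is sharp up to factors $1\pm\epsilon$ in $\lambda_2$ and in $p$. Neither result restricts the degrees, connectivity or geometry of the layers. Both follow from a dimension-free bound on the probability that a sparse random submatrix of a symmetric nonnegative matrix with bounded row sums has a large eigenvalue.
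\end{abstract}

\section{Introduction}

Many engineered and social systems consist of several networks joined by comparatively few links \cite{Buldyrev,Radicchi}. The speed of consensus and diffusion in such a system is set by its {\it algebraic connectivity} $\lambda_2$ \cite{Olfati}. A basic question is how much of this quantity is due to the links between the networks, and how much to the structure inside them.

We consider this question in the model of Moradi Shahrivar, Pirani and Sundaram \cite{MPS}. There are $k$ {\it layers} with $n$ nodes each and arbitrary topologies, and each pair of nodes in different layers is joined independently with probability $p$. Let $q=(k-1)np$ be the mean inter-layer degree. It was shown in \cite{MPS} that $\lambda_2=\Theta(np)$ asymptotically almost surely if $\limsup(\ln n)/q<1$, and that this condition cannot be relaxed without information about the layers. The role of the layers was left as an open direction.

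We first show that whenever $q\to\infty$, however slowly,
$$\lambda_2=\min\{knp,\Lambda\}+o(np),$$
where $\Lambda$ is the value of a deterministic optimization problem on the individual layers. This problem weighs the probability that some nodes receive too few inter-layer edges against the effect of that shortfall on the spectrum of their layer. For $q\gg\ln n$ the formula reduces to what is known from matrix concentration \cite{Oliveira,ChungRadcliffe}. For smaller $q$ the Laplacian does not concentrate around its mean, and rare local events can decide the answer.

Next, we resolve values of $\lambda_2$ that are too small for this formula to see. For $q$ bounded away from zero and $\lambda$ below a small multiple of $q$, whether $\lambda_2$ falls below $\lambda$ is decided by a weighted count of disjoint subsets of a layer whose grounded Laplacian has an eigenvalue at most $\lambda$. The criterion is sharp up to factors $1\pm\epsilon$ in $\lambda$ and $p$. With the same tolerance in $p$, it identifies the layers for which $\lambda_2=\Theta(np)$. A slightly weaker version holds for $q\to0$, provided that $nq\to\infty$ and $\lambda$ is below a small multiple of $q^2$.

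The closest results on sparse random perturbations of a graph give worst-case bounds over connected graphs \cite{KRS}, the order of the mixing time for a perturbed ring \cite{AddarioLei}, or cutoff for bounded-degree graphs with an added random matching \cite{HSS}. The mechanism behind our results is familiar from random walks among random obstacles. Sharp asymptotics in that setting are known on lattices and in Euclidean space \cite{DV,Antal,Sznitman,BiskupKonig}, by methods that use the geometry of those spaces. On general groups, related estimates are known up to constant factors through the isoperimetry of wreath products \cite{Erschler,SCZ}. Our main tool, Lemma~\ref{lem:key}, gives the sharp constants without any geometric assumption.

\section{Graph Definitions and Background}

Graphs are finite, simple and undirected. The Laplacian $L$ of $G=(V,E)$ is given by $x^TLx=\sum_{uv\in E}(x_u-x_v)^2$, and $\lambda_2(G)$ is the minimum of $x^TLx$ over unit vectors orthogonal to the all-ones vector $\one$. We write $\|x\|$ for the Euclidean norm, $x_S$ for the vector that equals $x$ on $S$ and zero elsewhere, and $t_+=\max\{t,0\}$. For a nonempty set $S\subseteq V$, the {\it grounded eigenvalue} $\lambda_g(S)$ is the minimum of $x^TLx$ over unit vectors supported on $S$.

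We use two standard facts about Laplacians. First, if $\phi_1,\ldots,\phi_r$ are nondecreasing functions whose sum is the identity, then, edge by edge,
\begin{equation}\label{eq:trunc}
x^TLx\ge\sum_i\phi_i(x)^TL\,\phi_i(x).
\end{equation}
Second, for $\mu>0$ the matrix $\mu(L+\mu I)^{-1}$ is symmetric, has nonnegative entries and unit row sums, and has eigenvalues in $(0,1]$.

Let $h(t)=t\ln t-t+1$, with $h(0)=1$. This function is convex, $h(1)=0$, and $h(1-t)\ge t^2/2$ for $t\in[0,1]$. If $X$ is binomial with mean $\mu$, the Chernoff bounds \cite{JLR} give
\begin{equation}\label{eq:chernoff}
\Prob(X\le t)\le e^{-\mu h(t/\mu)}\quad(0\le t\le\mu),\qquad
\Prob(X\ge t)\le(e\mu/t)^t\quad(t\ge\mu).
\end{equation}
Finally, we need the usual greedy rounding of a fractional packing.

\begin{lem}\label{lem:pack}
Let $S_1,\ldots,S_r$ be nonempty finite sets, and let $a_j,b_j\ge0$ satisfy $\sum_{j:v\in S_j}a_j\le1$ for every $v$. Then there is a set of indices $\mathcal J$ such that the sets $S_j$, $j\in\mathcal J$, are pairwise disjoint and
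$$\sum_{j=1}^ra_jb_j\le\sum_{j\in\mathcal J}|S_j|b_j.$$
\end{lem}

\begin{IEEEproof}
Scan the sets in order of decreasing $b_j$, and keep each set that is disjoint from those already kept. Every $S_i$ meets a kept set $S_j$ with $b_j\ge b_i$. The sets that meet $S_j$ have total weight $\sum_i a_i\le|S_j|$.
\end{IEEEproof}

\section{Random Interdependent Networks}

\begin{definition}[\cite{MPS}]
Let $G_a=(V_a,E_a)$, $1\le a\le k$, be graphs on disjoint sets of $n$ nodes. The {\it random interdependent network with Bernoulli interconnections} $G$ consists of these layers, together with an edge for each pair of nodes in different layers, included independently with probability $p$.
\end{definition}

Throughout, $k\ge2$ is fixed, while $p$ and the layers may depend arbitrarily on $n$. The layers are deterministic; random layers that are independent of the interconnections are covered by conditioning on them. An event holds {\it asymptotically almost surely} (a.a.s.) if its probability tends to one as $n\to\infty$.

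Let $N=kn$ and $q=(k-1)np$, so that $q\le knp\le2q$. Let $L_a$ be the Laplacian of $G_a$. For $S\subseteq V_a$, the quantity $\lambda_g(S)$ always refers to $L_a$. We split the Laplacian form of $G$ as
$$Q(x)=Q_0(x)+Q_p(x),$$
where $Q_0$ sums over the intra-layer edges and $Q_p$ over the inter-layer edges. The inter-layer degree $D_v$ of a node $v$ is binomial with mean $q$, and these degrees are independent within each layer. Testing $Q$ on the centered indicator of $V_1$ and using Chebyshev's inequality shows that, if $n^2p\to\infty$, then a.a.s.
\begin{equation}\label{eq:top}
\lambda_2(G)\le(1+o(1))knp.
\end{equation}

The next lemma collects what we need about the placement of the inter-layer edges. Its second part says that on nonnegative vectors of small support, these edges act almost as if their far endpoints were grounded.

\begin{lem}\label{lem:edges}
Fix $\delta,\gamma\in(0,1)$ and let $\beta=\delta^2/200$. Partition each layer deterministically into {\it cells} $C$ with $m\le|C|<2m$, where $N/m\to\infty$ and $qm\ge\max\{2/\delta,2/\gamma^2\}$. Then a.a.s. both of the following hold.
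\begin{enumerate}
\item For all disjoint unions of cells $U$ and $U'$, the number of inter-layer edges between $U$ and $U'$ is at least its mean minus $\gamma qN$.
\item For all $t\in(0,1)$ and all $y\ge0$ supported on a union of cells with at most $\beta N$ nodes,
\begin{equation}\label{eq:ground}
Q_p(y)\ge(1-t)\sum_vD_vy_v^2-\frac{\delta q}{t}\sum_C|C|\max_{v\in C}y_v^2.
\end{equation}
\end{enumerate}
\end{lem}

The proof is a discrepancy argument of the kind used in \cite{FeigeOfek}, and is given in Appendix~\ref{app:edges}.

\section{Algebraic Connectivity for Growing Inter-Layer Degree}

We begin by describing the ways in which a layer can be short of inter-layer edges.

\begin{definition}\label{def:Lambda}
A {\it profile} on layer $a$ is a vector $d\in[0,q]^{V_a}$. Its {\it support} is $\{v:d_v<q\}$. Its {\it cost} and {\it level} are
$$c(d)=\sum_{v\in V_a}q\,h(d_v/q),\qquad
\ell(d)=\min_{x\in\mathbb R^{V_a},\ x\perp\one,\ \|x\|=1}x^T(L_a+\diag d)x.$$
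Let $\Lambda$ be the infimum of those $\lambda$ for which some layer has profiles $d^1,\ldots,d^r$ with pairwise disjoint supports, levels at most $\lambda$, and
\begin{equation}\label{eq:family}
\sum_je^{-c(d^j)}\ge1.
\end{equation}
\end{definition}

Roughly, $e^{-c(d)}$ is the probability that the inter-layer degrees fall below $d$, and \eqref{eq:family} asks that one of these independent events be expected to occur. The profile $d=q\one$ has cost zero, so
\begin{equation}\label{eq:trivial}
\Lambda\le q+\min_a\lambda_2(G_a).
\end{equation}

\begin{thm}\label{thm:main}
Consider a random interdependent network with Bernoulli interconnections and arbitrary layers, and suppose that $np\to\infty$. Then a.a.s.
$$\lambda_2(G)=\min\{knp,\Lambda\}+o(np).$$
\end{thm}

The difficulty lies in the lower bound. Definition~\ref{def:Lambda} counts only disjoint profiles, whereas a layer can have so many overlapping profiles of low level that a union bound over them is useless. The following lemma shows that a disjoint family nevertheless controls the whole probability. For a symmetric matrix $P$ and a nonnegative vector $s$, let $\rho(P,s)$ be the largest eigenvalue of $(\diag s)^{1/2}P(\diag s)^{1/2}$.

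\begin{lem}\label{lem:key}
Let $P$ be symmetric with nonnegative entries and row sums at most $K$, where $K\ge1$. Let $w$ have independent entries in $[0,1]$, each with at most $J$ nonzero possible values, where $J\ge1$. Let $\alpha,\eta\in(0,\frac12)$, and suppose that for every $i$ and every such value $t$,
$$\Prob(w_i=t)\le e^{-c_i(t)},\qquad \alpha c_i(t)\ge\ln(16KJ/\eta).$$
For a vector $s$ whose nonzero entries are possible values, put $c(s)=\sum_{i:s_i\ne0}c_i(s_i)$. Then there are deterministic vectors $s^1,\ldots,s^r$ of this kind (possibly none), with disjoint nonempty supports and $\rho(P,s^j)>1-\eta$, such that
$$\Prob\big(\rho(P,w)\ge1\big)\le\sum_je^{-(1-2\alpha)c(s^j)}.$$
\end{lem}

The proof is given in Appendix~\ref{app:key}. We expand the Perron eigenvector along paths, and stop each path as soon as the indices it has visited carry an eigenvalue above $1-\eta$. An identity for Schur complements shows that all returns to visited indices cost only a constant factor per index. The stopped paths can then be counted through trees, as one counts connected sets in percolation. A related bound on path sums over a prescribed range appears in \cite{BHK}. To apply the lemma we pass from small eigenvalues of a Laplacian with a potential to large eigenvalues of a resolvent, which is the classical Birman--Schwinger principle.

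\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For $\theta>0$, define $\Lambda(\theta)$ as in Definition~\ref{def:Lambda}, with $e^{-\theta c(d^j)}$ in \eqref{eq:family}. Fix $\epsilon\in(0,1)$. Replacing $d$ by $(1-\epsilon)d+\epsilon q\one$ preserves its support, raises its level by at most $\epsilon q$, and, by convexity, multiplies its cost by at most $1-\epsilon$. Hence $\Lambda(1+\epsilon)\le\Lambda+\epsilon q$ and $\Lambda(1-\epsilon)\ge\Lambda-\epsilon q$. It therefore suffices to prove that a.a.s.
$$\min\{knp,\Lambda(1-\epsilon)\}-\epsilon q\le\lambda_2(G)\le\min\{knp,\Lambda(1+\epsilon)\}+\epsilon q.$$
Put $\eta=\epsilon/15$.

{\it Step 1: the upper bound.} In view of \eqref{eq:top}, we need only compare $\lambda_2(G)$ with $\Lambda(1+\epsilon)$. Choose profiles $d^j$ on one layer with disjoint supports, levels at most $\Lambda(1+\epsilon)+\eta q$, and $\sum_je^{-(1+\epsilon)c(d^j)}\ge1$. Raise to $q$ every entry that exceeds $(1-\eta)q$. This does not increase the costs, and it raises the levels by at most $\eta q$. Let $S_j$ be the new supports, and let $x^j$ be unit vectors attaining the new levels. Define the events
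$$E_j=\{D_v\le d^j_v\text{ for all }v\in S_j\},\qquad
F_j=\Big\{\sum_{v\notin S_j}(D_v-q)(x^j_v)^2>\eta q\Big\}.$$
On $E_j\setminus F_j$ we have $\lambda_2(G)\le Q(x^j)\le\Lambda(1+\epsilon)+3\eta q$. The event $F_j$ is independent of $E_j$, and $\Prob(F_j)\le1/(\eta^2q)$ by Chebyshev's inequality. If some $S_j$ is empty, we are done.

Otherwise there are at most $n$ profiles, and each node in a support contributes at least $\eta^2q/2$ to the cost. This forces $q=O(\ln n)$. Stirling's formula then gives $\Prob(D_v\le t)\ge\exp(-qh(t/q)-O(\ln q))$ uniformly in $t\in[0,q]$. For large $n$ we obtain $\Prob(E_j)\ge e^{-(1+\epsilon/2)c(d^j)}$, and so $\sum_j\Prob(E_j)\ge e^{\epsilon\eta^2q/4}\ge\sqrt q$. Pass to a subfamily for which this sum lies in $[\sqrt q,\sqrt q+1]$. The events $E_j$ are independent, so some $E_j\setminus F_j$ occurs with probability at least
$$1-e^{-\sqrt q}-\frac{\sqrt q+1}{\eta^2q}\to1.$$

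{\it Step 2: the level of the realized profile.} Let $\lambda=\min\{knp,\Lambda(1-\epsilon)\}\le2q$. We may assume that $\lambda\ge\epsilon q$. Put $\nu=\lambda-5\eta q$. Define $d_v=D_v$ if $D_v\le(1-\eta)q$, and $d_v=q$ otherwise. We claim that a.a.s.
\begin{equation}\label{eq:level}
\ell(d)>\nu\quad\text{on every layer.}
\end{equation}

Fix a layer $a$. By \eqref{eq:trivial}, the matrix $L_a+(q-\nu)I$ is positive definite on $\one^\perp$. Let $T$ be $q$ times its inverse on $\one^\perp$, and let $T\one=0$. For $s\in[0,1]^{V_a}$,
\begin{equation}\label{eq:BS}
\rho(T,s)=\max_{0\ne x\perp\one}\frac{q\sum_vs_vx_v^2}{x^T(L_a+(q-\nu)I)x}.
\end{equation}
Let $R=q(L_a+qI)^{-1}$ and $z=\nu/q\in[0,2]$. On $\one^\perp$ we have $\|zR\|\le\nu/\lambda\le1-2\eta$ and $T=\sum_{i\ge0}z^iR^{i+1}$. Choose $r=r(\eta)$ with $(1-2\eta)^r\le2\eta^2$, and let $P=\sum_{i<r}z^iR^{i+1}$. This matrix has nonnegative entries and row sums at most $2^r$. In the semidefinite order,
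\begin{equation}\label{eq:PT}
T-\eta I\preceq P\preceq T+2^r\one\one^T/n.
\end{equation}

Put $w_v=1-d_v/q$. If $\ell(d)\le\nu$, then $\rho(T,w)\ge1$ by \eqref{eq:BS}, and hence $\rho(P,w)\ge1-\eta$. Apply Lemma~\ref{lem:key} to $P/(1-\eta)$ with $K=2^{r+1}$, $J=q+1$, $\alpha=\epsilon/4$ and $c_v(t)=qh(1-t)\ge\eta^2q/2$. Its hypotheses hold for large $n$, by \eqref{eq:chernoff} and since $q\to\infty$. We obtain profiles $d^j=q(\one-s^j)$ with disjoint nonempty supports such that $\rho(P,s^j)\ge1-2\eta$ and
\begin{equation}\label{eq:sum}
\Prob(\ell(d)\le\nu)\le\sum_je^{-(1-\epsilon/2)c(d^j)}.
\end{equation}

At most $2^r/\eta$ of the supports have more than $\eta2^{-r}n$ nodes, and these terms contribute $o(1)$. For the remaining terms, \eqref{eq:PT} gives $\rho(T,s^j)\ge1-3\eta$. Then \eqref{eq:BS} gives $\ell(d^j)\le\nu+4\eta q<\Lambda(1-\epsilon)$. By the definition of $\Lambda(1-\epsilon)$, these profiles satisfy $\sum_je^{-(1-\epsilon)c(d^j)}<1$. They therefore contribute at most $e^{-\epsilon\eta^2q/4}$ to \eqref{eq:sum}. This proves \eqref{eq:level}.

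{\it Step 3: the lower bound.} Let $\delta=\eta^2$ and $\beta'=\min\{\delta^2/200,\eta^2/k\}$. Let $H_i=2^i/\sqrt{\beta'}$ for $0\le i<\lceil4/\eta\rceil$, and let $\gamma=\eta/(4\max_iH_i^2)$. Assume \eqref{eq:level} and the conclusions of Lemma~\ref{lem:edges}, with single nodes as cells.

Let $x\perp\one$ satisfy $\|x\|^2=N$ and $Q(x)=\lambda_2(G)N$. Since $\sum_iH_i(|t|-H_i)_+\le2t^2$ for every real $t$, some $H=H_i$ satisfies $2H\sum_v(|x_v|-H)_+\le\eta N$. Write $x=b+y^+-y^-$, where $y^\pm=(\pm x-H)_+$. Then $|b_v|\le H$ and
\begin{equation}\label{eq:split}
(1-\eta)N\le\|b\|^2+\|y^+\|^2+\|y^-\|^2\le N,\qquad|\one^Tb|\le\eta N/2.
\end{equation}

The quantity $Q_p(b)$ is the integral over $(s,t)\in[-H,H]^2$ of the number of inter-layer edges between $\{b\le\min(s,t)\}$ and $\{b>\max(s,t)\}$. Let $\bar b$ be obtained by averaging $b$ on each layer. The first part of Lemma~\ref{lem:edges} gives
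$$Q_p(b)\ge q\|b-\bar b\|^2+knp\|\bar b\|^2-p(\one^Tb)^2-\eta qN,$$
where the first three terms are $p$ times the Laplacian form of the complete $k$-partite graph. Also $Q_0(b)\ge\min_a\lambda_2(G_a)\|b-\bar b\|^2$. By \eqref{eq:trivial} and \eqref{eq:split},
\begin{equation}\label{eq:flat}
Q(b)\ge\lambda\|b\|^2-2\eta qN.
\end{equation}

Now let $y$ be $y^+$ or $y^-$. Its support has at most $N/H^2\le\beta'N$ nodes. Using \eqref{eq:ground} with $t=\eta$, and the inequality $(1-\eta)D_v\ge d_v-2\eta q$, we get
$$Q(y)\ge Q_0(y)+\sum_vd_vy_v^2-3\eta q\|y\|^2.$$
On layer $a$, the projection of $y$ onto the constants has norm at most $\sqrt{k\beta'}\,\|y_{V_a}\|\le\eta\|y_{V_a}\|$. Removing these projections leaves $Q_0(y)$ unchanged and changes $\sum_vd_vy_v^2$ by at most $2\eta q\|y\|^2$. Thus \eqref{eq:level} gives
$$Q(y)\ge\big((1-\eta^2)\nu-5\eta q\big)\|y\|^2\ge(\lambda-11\eta q)\|y\|^2.$$
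Combining this with \eqref{eq:trunc}, \eqref{eq:split} and \eqref{eq:flat} yields $\lambda_2(G)\ge\lambda-15\eta q=\lambda-\epsilon q$.
\end{IEEEproof}

\subsection{Vertex-Transitive Layers}

When all nodes of a layer look alike, families of profiles can be replaced by a single profile. In a vertex-transitive graph on $n$ nodes, the image of a nonempty set $S$ under a uniformly random automorphism meets a given set $U$ with probability at most $|S||U|/n$. Choosing greedily, $S$ has at least $n/|S|^2$ pairwise disjoint images.

\begin{corollary}\label{cor:trans}
Suppose that $np\to\infty$, and let $\Lambda'$ be the smallest level of a profile of cost at most $\ln n$ on any layer. Then a.a.s. $\lambda_2(G)\ge\min\{knp,\Lambda'\}-o(np)$. If every layer is vertex-transitive, then a.a.s. $\lambda_2(G)=\min\{knp,\Lambda'\}+o(np)$.
\end{corollary}

\begin{IEEEproof}
A family satisfying \eqref{eq:family} either contains the profile $q\one$ or has at most $n$ members. In both cases some member has cost at most $\ln n$, so $\Lambda\ge\Lambda'$.

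Conversely, fix $\eta\in(0,1)$ and take a profile attaining $\Lambda'$. Raise its entries above $(1-\eta)q$ to $q$, and replace the result $d$ by $(1-\eta)d+\eta q\one$. The new profile has level at most $\Lambda'+2\eta q$, cost at most $(1-\eta)\ln n$, and a support of size $O(\ln n)$. If the support is empty, the profile satisfies \eqref{eq:family} by itself. Otherwise its disjoint images do so for large $n$.
\end{IEEEproof}

For example, let each layer be a disjoint union of cliques of size $r$, where $q\to\infty$, either $r=1$ or $r/q\to\infty$, and $rq/\ln n\to\sigma\in(1,\infty)$. The level of a profile is then its smallest average over a clique, up to $o(q)$. By convexity of $h$, we get $\lambda_2(G)=(t+o(1))q$ a.a.s., where $t\in(0,1)$ solves $h(t)=1/\sigma$.

\section{Small Values of the Algebraic Connectivity}

Theorem~\ref{thm:main} does not give the order of $\lambda_2(G)$ when $\Lambda=o(np)$, and it does not apply when $np$ is bounded. In both situations the relevant event is that a set $S$ receives no inter-layer edge at all, which has probability about $e^{-q|S|}$.

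\begin{definition}
For $\lambda\ge0$ and $\theta>0$, let
$$Z(\lambda,\theta)=\max\sum_je^{-\theta q|S_j|},$$
where the maximum is over all layers and all families of pairwise disjoint nonempty subsets $S_j$ of that layer with $\lambda_g(S_j)\le\lambda$. The empty family has sum zero.
\end{definition}

Changing $\theta$ from $1$ to $1-\epsilon$ has the same effect on $Z$ as multiplying $p$ by $1-\epsilon$.

\begin{thm}\label{thm:small}
For every $k\ge2$ and $\epsilon\in(0,1)$ there is a constant $c_0>0$ with the following property. Consider a random interdependent network with Bernoulli interconnections and arbitrary layers, suppose that $n^2p\to\infty$, and let $\lambda=\lambda(n)\ge0$.
\begin{enumerate}
\item $\Prob\big(\lambda_2(G)\le(1+\epsilon)\lambda\big)\ge1-e^{-Z(\lambda,1)}-o(1)$.
\item If $\lambda\le c_0\min\{q,q^2\}$ and $Z(\lambda,1-\epsilon)=o(\min\{1,q^2\})$, then $\lambda_2(G)\ge(1-\epsilon)\lambda$ a.a.s.
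\end{enumerate}
\end{thm}

When $q$ is bounded away from zero, the conditions of the second part say only that $\lambda$ is at most a small multiple of $q$ and that $Z(\lambda,1-\epsilon)\to0$.

\begin{IEEEproof}
For the first part, we may assume $q\le2\ln n$, since otherwise $Z(\lambda,1)\le1/n$. Take a family attaining $Z(\lambda,1)$, and discard the sets with $q|S|>2\ln n$ or $|S|>\epsilon n$. This reduces the sum by at most $1/n+\epsilon^{-1}e^{-\epsilon qn}=o(1)$. Each remaining set has no inter-layer edge with probability $(1-p)^{(k-1)n|S|}=(1-o(1))e^{-q|S|}$, independently of the others. If this happens for $S$, then centering a minimizer for $\lambda_g(S)$ gives $\lambda_2(G)\le\lambda/(1-|S|/N)\le(1+\epsilon)\lambda$.

For the second part, assume $\lambda>0$. Put $\eta=\epsilon/50$, $M=\eta^{-3}$ and $\mu=M\lambda$. Choose $\delta_1\in(0,1)$ with $h(\delta_1)\ge1-\eta$, and put
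$$\delta=\frac{\eta\delta_1}{24M},\qquad\beta=\frac{\delta^2}{200},\qquad\gamma=\frac{\beta^2}{16k},\qquad
q_1=\max\Big\{\frac2\delta,\ \frac2{\gamma^2},\ \frac2\eta\ln\frac{32M}{\eta}\Big\}.$$
Let $m=\lceil q_1/q\rceil$ and $\zeta=96q_1^2c_0$. The constant $c_0$ is chosen last, so $c_0$ and $\zeta$ may be taken as small as needed in terms of the other constants.

{\it Step 1: cells.} Write $\osc_C(x)=\max_Cx-\min_Cx$. We construct cells with $m\le|C|<2m$ such that, for every $x$,
\begin{equation}\label{eq:osc}
\sum_C|C|\osc_C(x)^2\le\zeta Q_0(x)/\lambda.
\end{equation}
If $m=1$, take single nodes. Otherwise $m\le2q_1/q$. A component of a layer with fewer than $m$ nodes would give $Z(\lambda,1-\epsilon)\ge e^{-2q_1}$, so for large $n$ there is no such component.

Traverse a spanning tree of each component depth first. List the nodes of even depth when they are first reached, and those of odd depth when they are last left. Consecutive nodes of the list are at most three steps apart along the traversal (this is the ordering of \cite{Sekanina}), and each tree edge is traversed twice. Cut the list into consecutive cells of the required sizes. Each cell spans at most $6m$ steps. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:osc} is at most $24m^2Q_0(x)$, and $24m^2\lambda\le\zeta$.

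Since $qm\ge q_1$ and $N/m\to\infty$, we may assume the conclusions of Lemma~\ref{lem:edges} for these cells.

{\it Step 2: a test vector of small support.} Suppose that $\lambda_2(G)<(1-\epsilon)\lambda$. The positive or the negative part of a corresponding eigenvector orthogonal to $\one$ gives a vector $x\ge0$ with $\|x\|^2=N$ and $Q(x)\le(1-\epsilon)\lambda N$ that vanishes on at least $N/2$ nodes.

Call a cell {\it rough} if $\osc_C(x)>\eta$. By \eqref{eq:osc}, the rough cells contain at most $\zeta N/\eta^2$ nodes. Among the other cells, let $U$ be the union of those that meet $\{x>3\eta\}$, and let $U'$ be the union of those that meet $\{x=0\}$. Then $x>2\eta$ on $U$, $x\le\eta$ on $U'$, and $|U'|\ge n-\zeta N/\eta^2$. Hence $U'$ has at least $|U\cap V_a|-\zeta N/\eta^2$ nodes outside $V_a$.

If $|U|\ge\beta N/2$, the number of inter-layer pairs between $U$ and $U'$ is therefore at least $|U|^2/k-\zeta N^2/\eta^2\ge\beta^2N^2/(8k)$. The mean number of edges between them is at least $2\gamma qN$. Lemma~\ref{lem:edges} then gives $Q_p(x)\ge\eta^2\gamma qN>\lambda N$ for small $c_0$, a contradiction.

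Thus $y=(x-3\eta)_+$ is supported on cells with at most $\beta N$ nodes in total. Since $\|y\|\ge(1-3\eta)\sqrt N$, inequality \eqref{eq:trunc} gives
\begin{equation}\label{eq:y}
Q(y)\le(1-\epsilon+7\eta)\lambda\|y\|^2.
\end{equation}

{\it Step 3: reduction to one layer.} Call a cell {\it poor} if $\sum_{v\in C}D_v\le\delta_1q|C|$, and let $W$ be the union of the poor cells. By \eqref{eq:osc} and \eqref{eq:y},
$$\sum_C|C|\max_Cy^2\le3\|y\|^2,\qquad
\sum_vD_vy_v^2\ge\delta_1q\Big(\tfrac12\|y_{W^c}\|^2-\zeta\|y\|^2\Big).$$
Let $\kappa=4\mu/(\delta_1q)$, which is at most one for small $c_0$. Using \eqref{eq:ground} with $t=\frac12$, we find
$$Q_p(y)\ge\kappa Q_p(y)\ge\mu\|y_{W^c}\|^2-(2\mu\zeta+\eta\lambda)\|y\|^2.$$
Taking $2M\zeta\le\eta$, we conclude that
\begin{equation}\label{eq:pot}
Q_0(y)+\mu\|y_{W^c}\|^2\le(1-\epsilon+9\eta)\lambda\|y\|^2.
\end{equation}
Both sides are sums over layers. Hence \eqref{eq:pot} also holds for a nonzero restriction of $y$ to some layer $a$, which we again call $y$.

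On this layer let $P=\mu(L_a+\mu I)^{-1}$. Let $F$ be the matrix whose columns are the normalized cell indicators $\one_C/\sqrt{|C|}$, and put $\bar P=F^TPF$. The matrix $\bar P$ has nonnegative entries and row sums at most $\sqrt2$. Let $w$ be the indicator vector of the poor cells. Let $\Pi$ average a vector on each poor cell and set it to zero elsewhere. By \eqref{eq:osc} and \eqref{eq:pot}, $\|\Pi y\|^2\ge\|y_W\|^2-\zeta\|y\|^2$. Taking $z=y$ below and using \eqref{eq:pot} once more gives
\begin{equation}\label{eq:event}
\rho(\bar P,w)=\max_{z\ne0}\frac{\mu\|\Pi z\|^2}{Q_0(z)+\mu\|z\|^2}\ge1-\sigma,
\qquad\sigma=\frac{1-\epsilon+10\eta}{M}.
\end{equation}
It remains to show that \eqref{eq:event} has probability $o(1)$ for each fixed layer.

{\it Step 4: disjoint witnesses.} The cells of one layer are poor independently, each with probability at most $e^{-(1-\eta)q|C|}$ by \eqref{eq:chernoff}. Apply Lemma~\ref{lem:key} to $\bar P/(1-\sigma)$ with $K=2$, $J=1$, $\alpha=\eta$, and $\eta/M$ in place of $\eta$. The choice of $q_1$ ensures its hypothesis. We obtain disjoint unions of cells $A_j$ such that
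\begin{equation}\label{eq:Aj}
\Prob\big(\rho(\bar P,w)\ge1-\sigma\big)\le\sum_je^{-(1-3\eta)q|A_j|}.
\end{equation}
Since $\bar P$ is a compression of $P$, the principal submatrix of $P$ on $A_j$ has largest eigenvalue $\rho_j\ge1-\sigma'$, where $\sigma'=(1-\epsilon+11\eta)/M$.

Let $f_j\ge0$ be a unit eigenvector for $\rho_j$, extended by zero, and let $g_j=Pf_j$. Then $g_j=\rho_jf_j$ on $A_j$, and $(L_a+\mu I)g_j=\mu f_j$. Taking the inner product with $g_j$ gives
$$Q_0(g_j)+\mu\|(g_j)_{A_j^c}\|^2=\mu\rho_j(1-\rho_j)\le\mu\sigma'.$$
Put $\theta_j=\eta/\sqrt{|A_j|}$ and $S_j=\{v:g_j(v)>\theta_j\}$. Then $|S_j|\le|A_j|+\sigma'/\theta_j^2\le(1+\eta)|A_j|$. The vector $(g_j-\theta_j)_+$ is supported on $S_j$ and has norm at least $\rho_j-\eta\ge1-2\eta$. By \eqref{eq:trunc},
$$\lambda_g(S_j)\le\frac{(1-\epsilon+11\eta)\lambda}{(1-2\eta)^2}\le\lambda.$$

The sets $S_j$ may overlap. However, the $f_j$ are orthonormal and each row of $P$ has norm at most one, so Bessel's inequality gives $\sum_jg_j(v)^2\le1$. Thus $\sum_{j:v\in S_j}\theta_j^2\le1$ for every $v$. Apply Lemma~\ref{lem:pack} with $a_j=\theta_j^2$ and $b_j=\theta_j^{-2}e^{-(1-3\eta)q|A_j|}$. For a disjoint subfamily $\mathcal J$, the right side of \eqref{eq:Aj} is at most
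$$\sum_{j\in\mathcal J}\frac{2|A_j|^2}{\eta^2}e^{-(1-3\eta)q|A_j|}
\le\frac{2}{\eta^4q^2}\sum_{j\in\mathcal J}e^{-(1-4\eta)q|A_j|}
\le\frac{2}{\eta^4q^2}Z(\lambda,1-\epsilon).$$
Here we used $t^2\le e^t$ for $t\ge0$, and $(1-4\eta)|A_j|\ge(1-\epsilon)|S_j|$. The last expression tends to zero by hypothesis.
\end{IEEEproof}

Together with \eqref{eq:top}, the theorem tells us for which layers the growth rate found in \cite{MPS} persists below the connectivity threshold of the interconnections.

\begin{corollary}
Suppose that $np$ is bounded away from zero, and let the layers be arbitrary. If $Z(cq,1-\epsilon)\to0$ for some constants $c>0$ and $\epsilon\in(0,1)$, then $\lambda_2(G)=\Theta(np)$ a.a.s. Conversely, if $\lambda_2(G)=\Theta(np)$ a.a.s., then $Z(cq,1)\to0$ for some constant $c>0$.
\end{corollary}

Since $Z(\lambda,1-\epsilon)\le ne^{-(1-\epsilon)q}$ for all layers, this contains the algebraic connectivity theorem of \cite{MPS}.

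\subsection{The Spectral Profile of the Layers}

Let $\Phi(s)$ be the smallest value of $\lambda_g(S)$ over nonempty subsets of a layer with $|S|\le s$, and let $\Phi(s)=\infty$ for $s<1$. This is the Dirichlet form of the {\it spectral profile} (cf.\ \cite{GMT}).

\begin{corollary}
Fix $\epsilon\in(0,1)$ and suppose that $q\ge n^{-o(1)}$. There is a constant $c_1=c_1(k,\epsilon)>0$ such that, for arbitrary layers, a.a.s.
$$\lambda_2(G)\ge(1-\epsilon)\min\Big\{\Phi\Big(\frac{(1+\epsilon)\ln n}{q}\Big),\ c_1q,\ c_1q^2\Big\}.$$
If every layer is vertex-transitive, then also a.a.s.
$$\lambda_2(G)\le(1+\epsilon)\,\Phi\Big(\frac{(1-\epsilon)\ln n}{q}\Big).$$
\end{corollary}

\begin{IEEEproof}
Let $c_1$ be the constant of Theorem~\ref{thm:small} for $\epsilon/4$. Let $\lambda$ be $1-\epsilon/4$ times the displayed minimum, which we may assume is positive. Every set with $\lambda_g(S)\le\lambda$ has $q|S|>(1+\epsilon)\ln n$. Hence $Z(\lambda,1-\epsilon/4)\le n^{-\epsilon/2}$, and the second part of the theorem gives the lower bound.

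For the upper bound, a nonempty set $S$ with $q|S|\le(1-\epsilon)\ln n$ has at least $n/|S|^2=n^{1-o(1)}$ disjoint images under automorphisms. Thus $Z(\lambda_g(S),1)\to\infty$, and the first part of the theorem applies.
\end{IEEEproof}

For instance, if each layer is a cycle, then $\Phi(s)=2-2\cos(\pi/(\lfloor s\rfloor+1))$ for $1\le s<n$. For $n^{-o(1)}\le q=o(\ln n)$, we therefore have a.a.s.
$$\lambda_2(G)=(1+o(1))\frac{\pi^2q^2}{(\ln n)^2}.$$

\section{Summary and Future Work}

We determined the algebraic connectivity of random interdependent networks with arbitrary layers up to an error $o(np)$ whenever $np\to\infty$. For $np$ bounded away from zero, we also gave a criterion for values below a small multiple of $np$ that is sharp up to factors $1\pm\epsilon$ in the eigenvalue and in $p$. In both cases the layers enter through a count of disjoint places where inter-layer edges may be missing.

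Two regimes remain open. When $np$ is constant and $\lambda_2$ stays bounded away from zero, our results give only its order. When $np\to0$, they do not determine values of order $(np)^2$ or larger, and the two conditions on $Z$ in Theorem~\ref{thm:small} differ by a further factor of order $(np)^2$. We expect the effective resistances inside the layers to enter in both regimes. It would also be useful to know how efficiently $\Lambda$ and $Z$ can be approximated for general layers.

\appendices

\section{Proof of Lemma \ref{lem:edges}}\label{app:edges}

\begin{IEEEproof}
The number of inter-layer edges between $U$ and $U'$ is binomial with mean at most $qN/2$. By \eqref{eq:chernoff}, it falls short of its mean by $\gamma qN$ with probability at most $e^{-\gamma^2qN}\le e^{-2N/m}$. There are at most $3^{N/m}$ pairs $(U,U')$, which proves the first part.

For the second part, we show that a.a.s. every union of cells $U$ with $|U|\le\beta N$ spans at most $\delta q|U|$ inter-layer edges. Suppose that $U$ consists of $j$ cells, and put $u=mj/N\le\beta$. The mean number of such edges is at most $q|U|^2/N$. Moreover $|U|\le2uN$ and $\delta q|U|\ge2j$. By \eqref{eq:chernoff}, the bound fails for $U$ with probability at most
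$$\Big(\frac{e|U|}{\delta N}\Big)^{\delta q|U|}\le\Big(\frac{2eu}{\delta}\Big)^{2j}.$$
There are at most $(e/u)^j$ choices of $U$, so the total failure probability is at most
$$\sum_{1\le j\le\beta N/m}\Big(\frac{4e^3mj}{\delta^2N}\Big)^j.$$
The $j$th term is at most $2^{-j}$ and tends to zero for fixed $j$. Hence the sum tends to zero.

Now let $y$ be as in the statement, and let $\hat y$ equal $\max_Cy$ on each cell $C$. Applying the bound just proved to the sets $\{\hat y^2>s\}$ and integrating over $s>0$ gives
$$\sum_{uv}\min\{y_u,y_v\}^2\le\delta q\|\hat y\|^2,$$
where the sum is over the inter-layer edges. For $a\ge b\ge0$, the inequality $2ab\le ta^2+b^2/t$ implies $(a-b)^2\ge(1-t)(a^2+b^2)-b^2/t$. Summing over the inter-layer edges yields \eqref{eq:ground}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\begin{IEEEproof}
A {\it plane tree} is a rooted tree in which the children of every vertex are ordered. For a nonempty set $A$ of indices, define
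$$\tau(A)=\sum_{\mathcal T}\ \prod_{xy\in\mathcal T}P_{xy},$$
where $\mathcal T$ ranges over the plane trees with vertex set $A$, and the product is over edges. There are at most $4^{m-1}$ shapes of plane trees on $m$ vertices. Fix a shape and one of the $m$ positions for an index $i$, and sum over the other labels by repeatedly removing a leaf other than $i$. Since $P$ is symmetric, each summation contributes at most $K$. Consequently, for every $i$,
\begin{equation}\label{eq:frac}
\sum_{A\ni i}(16K)^{-|A|}\tau(A)\le\sum_{m\ge1}m4^{-m}<1.
\end{equation}

Fix a realization of $w$. Call a nonempty subset $A$ of its support {\it critical} if $\rho(P,w_A)>1-\eta$. We first prove the deterministic implication
\begin{equation}\label{eq:witness}
\rho(P,w)\ge1\quad\Longrightarrow\quad\sum_{A\text{ critical}}\eta^{-|A|}\tau(A)\ge1.
\end{equation}

On the support of $w$, put $B_{xy}=\sqrt{w_xw_y}\,P_{xy}/\rho(P,w)$, so that $0\le B_{xy}\le P_{xy}$. By the Perron--Frobenius theorem there is $f\ge0$ with $Bf=f$ and $\max f=f(v_1)=1$ for some index $v_1$. If $A$ is not critical, the principal submatrix $B_A$ has spectral radius at most $1-\eta$. Hence $\Gamma_A=(I-B_A)^{-1}$ is positive definite, has nonnegative entries, and has norm at most $1/\eta$. Restricting the equation $Bf=f$ to $A$ gives
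\begin{equation}\label{eq:exit}
f(v)=\sum_{x\in A}\sum_{y\notin A}\Gamma_A(v,x)B_{xy}f(y),\qquad v\in A.
\end{equation}

Apply \eqref{eq:exit} with $v=v_1$ and $A=\{v_1\}$. Then apply it to each resulting $f(y)$ with $y$ added to $A$, and continue in this way, stopping whenever the current set is critical. The expansion terminates, since the whole support of $w$ is critical. Using $f\le1$, we obtain
\begin{equation}\label{eq:paths}
1\le\sum\ \prod_{j=1}^{m-1}\Gamma_{A_j}(v_j,x_j)\,P_{x_jv_{j+1}}.
\end{equation}
The sum is over $m\ge1$ and sequences $(v_1,x_1,v_2,\ldots,x_{m-1},v_m)$ in which the $v_j$ are distinct, $x_j\in A_j=\{v_1,\ldots,v_j\}$, and $A_m$ is the first critical set.

For such a sequence and $j<m$, let $t_j=\sum_{x\in A_j}\Gamma_{A_j}(v_j,x)>0$. The matrix $\Gamma_{A_{j-1}}$ is the Schur complement of the entry $(v_j,v_j)$ in $\Gamma_{A_j}$. With the convention $\one^T\Gamma_\emptyset\one=0$, this gives
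$$\one^T\Gamma_{A_j}\one-\one^T\Gamma_{A_{j-1}}\one=\frac{t_j^2}{\Gamma_{A_j}(v_j,v_j)}\ge\eta t_j^2.$$
The left side telescopes to $\one^T\Gamma_{A_{m-1}}\one\le(m-1)/\eta$. Thus $\sum_{j<m}t_j^2\le(m-1)/\eta^2$, and the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:prod}
\prod_{j<m}t_j\le\eta^{-(m-1)}.
\end{equation}

Each sequence defines a plane tree on $A_m$ with root $v_1$, in which $v_{j+1}$ is appended as the next child of $x_j$. Fix this tree. Then $v_{j+1}$ must be the first unused child of $x_j$, so $v_j$ and $A_j$ are determined by $x_1,\ldots,x_{j-1}$. Given these choices, the numbers $\Gamma_{A_j}(v_j,x_j)/t_j$ form a probability distribution for $x_j$. Therefore the products $\prod_{j<m}\Gamma_{A_j}(v_j,x_j)/t_j$ sum to at most one over the sequences that define the given tree. By \eqref{eq:prod}, these sequences contribute at most $\eta^{-m}\prod_{xy\in\mathcal T}P_{xy}$ to \eqref{eq:paths}. Summing over trees proves \eqref{eq:witness}.

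We now take expectations. For each set $A$, let $s^A$ minimize $c(s)$ among the vectors of possible values that have support $A$ and satisfy $\rho(P,s)>1-\eta$. Omit $A$ if there is no such vector. By independence, $A$ is critical with probability at most $J^{|A|}e^{-c(s^A)}$. Hence \eqref{eq:witness} and the hypothesis on the costs give
$$\Prob\big(\rho(P,w)\ge1\big)\le\sum_A\Big(\frac J\eta\Big)^{|A|}\tau(A)e^{-c(s^A)}
\le\sum_A(16K)^{-|A|}\tau(A)\,e^{-(1-\alpha)c(s^A)}.$$
By \eqref{eq:frac} and Lemma~\ref{lem:pack}, the right side is at most $\sum_{A\in\mathcal A}|A|e^{-(1-\alpha)c(s^A)}$ for some family $\mathcal A$ of pairwise disjoint sets. Since $|A|\le e^{\alpha c(s^A)}$, the vectors $s^A$, $A\in\mathcal A$, have the required properties.
\end{IEEEproof}

\end{document}
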